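# Tuning-Free Private Gradient Descent under Mean-Squared Smoothness: The Exponent 4/7

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the gradient of a non-convex empirical risk can be made under $\rho$-zero-concentrated differential privacy. For $N$ records in dimension $d$, write $\alpha\approx\sqrt{d/\rho}/N$. Known polynomial-time methods reach gradient norm $\alpha^{1/2}$ when the average loss is smooth, and $\alpha^{2/3}$ when every record is smooth. Under mean-squared smoothness, the usual hypothesis for variance reduction, they give only $\alpha^{1/2}$.

We give an algorithm that reaches $\alpha^{4/7}$ under this hypothesis. More generally, it reaches $\alpha^{2k/(3k+1)}$ when gradient differences have a bounded $k$-th moment. A single run attains these rates for all $k$, without knowing any smoothness constant, the initial gap or a time horizon. In high dimension, we prove a matching lower bound for every first-order method whose trajectory is private.

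## 1 Introduction

An iterative private algorithm must decide how much of its privacy budget to spend on each step. The best choice depends on constants of the problem that are rarely known, and searching for them costs both time and privacy.

Fay et al. (2023) address this with explicit schedules for noisy gradient descent. They assume that each record has a Lipschitz loss and that the average loss is smooth. In the non-convex case their main result, Proposition 4, gives gradient norm $O(\alpha^{1/3})$ from a schedule that uses the smoothness constant and the initial gap. Tuned gradient descent achieves $O(\alpha^{1/2})$ (Wang et al., 2017). Private variance reduction achieves $\alpha^{2/3}$ (Tran & Cutkosky, 2022; Arora et al., 2023), but its bound depends on the smoothness constant of the *worst record*.

Non-private variance reduction needs only a mean-square bound over the records (Fang et al., 2018). Under that bound, the smoothness constant of a single record can be $\sqrt N$ times larger, which cancels the whole gain from $1/2$ to $2/3$. We determine how much of this gain can be recovered. Our contributions are:

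1. **A faster rate.** We obtain the exponent $4/7$ under mean-squared smoothness, and $2k/(3k+1)$ under a $k$-th moment bound. Under the Polyak–Łojasiewicz (PL) condition, any moment $k>1$ removes the factor of the condition number from the leading term of the excess risk.
2. **No tuning.** The Lipschitz constant is the only problem constant that the algorithm uses. Its privacy does not depend on smoothness.
3. **A matching lower bound.** In high dimension, the exponents $2k/(3k+1)$ are optimal among first-order methods with private trajectories.

| | Smoothness assumed | Gradient norm | Also needs |
|---|---|---|---|
| Fay et al. (2023) | of the average | $\alpha^{1/3}$ | smoothness, gap |
| Tuned gradient descent | of the average | $\alpha^{1/2}$ | smoothness, gap |
| Arora et al. (2023) | of every record | $\alpha^{2/3}$ | smoothness, gap |
| **Proposition 2** | **mean-squared** | $\alpha^{4/7}$ | nothing |
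| **Proposition 2** | **$k$-th moment** | $\alpha^{2k/(3k+1)}$ | nothing |
| **Proposition 3** (lower bound) | $k$-th moment | $\alpha^{2k/(3k+1)}$ | |

*Table 1: Rates of first-order methods for non-convex Lipschitz losses, with problem constants suppressed. The last column lists the constants that must be known besides the Lipschitz constant.*

Section 2 fixes notation. Section 3 presents the algorithm and its guarantees, and Section 4 gives the lower bound. Sections 5 and 6 discuss limitations and earlier work. Proofs are in Appendix A.

## 2 Background

**Smooth optimization.** We minimize $F=\frac1N\sum_{n=1}^N f_n$ over $\mathbb R^d$, starting from a public point $\theta_0$. Each record's loss $f_n$ is differentiable and $L$-Lipschitz. We write $F^*=\inf F$, and assume that $\Delta=F(\theta_0)-F^*$ is finite. The letters $c$ and $C$ denote positive universal constants.

**Definition 1** (Moment smoothness). For $1<k<\infty$, let $M_k\in[0,\infty]$ be the least constant such that
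$$\Big(\frac1N\sum_n\|\nabla f_n(x)-\nabla f_n(y)\|^k\Big)^{1/k}\le M_k\|x-y\|\quad\text{for all }x,y.$$
Define $M_\infty$ in the same way with a maximum over $n$. By convention, $M_1=M$ is the least constant such that
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac M2\|y-x\|^2\quad\text{for all }x,y.$$

We assume $0<M<\infty$. Note that $M\le M_k$ for every $k$. The case $k=1$ is the setting of Fay et al., $k=2$ is mean-squared smoothness, and $k=\infty$ is the setting of Arora et al. At $k=\infty$, exponents are read as limits.

**Definition 2** (PL condition). $F$ is $\mu$-PL if $F(\theta)-F^*\le\|\nabla F(\theta)\|^2/(2\mu)$ for all $\theta$.

Every $\mu$-strongly convex function satisfies this condition.

**Differential privacy.** Two datasets are neighbors if they differ in one record.

**Definition 3** (Bun & Steinke, 2016). A mechanism is $\rho$-zCDP if, for every $a>1$, the Rényi divergence of order $a$ between its outputs on neighboring datasets is at most $a\rho$.

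We use the following facts. The first three are from Bun & Steinke (2016).

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- On datasets that differ in $m$ records, the outputs of a $\rho$-zCDP mechanism have KL divergence at most $\rho m^2$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy.
- Suppose that mechanisms and their zCDP parameters $\rho_j$ are chosen from earlier outputs, and that $\sum_j\rho_j\le\rho$ always holds. Then the whole interaction is $\rho$-zCDP (Feldman & Zrnic, 2021; Whitehouse et al., 2023).

## 3 Adapting the Distance Travelled per Unit of Privacy

### 3.1 Main idea

Suppose we want gradient norm $\gamma$. Measuring one gradient to that accuracy costs about $L^2d/(N\gamma)^2$ in zCDP. If the measurement lets us descend for a distance $r$, then $F$ drops by about $\gamma r$. A good privacy–utility ratio therefore calls for a large $r$.

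We extend the life of a measurement with $q$ updates. Each update averages gradient differences clipped at $L/q$, and together they cost as much as the original measurement. Over a path of length $r$, clipping introduces bias at most $L(M_kr/L)^k$. This is below $\gamma$ as long as $r$ is at most
$$r_k(\gamma)=\frac{L}{16M_k}\Big(\frac\gamma L\Big)^{1/k}. \tag{1}$$
Neither the clipping level nor the noise depends on $k$ or $M_k$. The unknown smoothness matters only through $r$, which we adjust by privately testing whether $F$ has decreased.

### 3.2 The schedule

The inputs are $L$, $\rho$, $\theta_0$, a failure probability $\beta\in(0,1)$ and an arbitrary radius $r_0>0$. Let $\operatorname{clip}_b$ denote projection onto the centered ball of radius $b$.

**Algorithm 1.** Initialize $\theta=\hat\theta=\theta_0$, $\gamma=L$ and $r=r_0$. At the start of epoch $j=1,2,\dots$, set
$$D_j=d+\log\frac{6j^2}\beta,\qquad \sigma^2=\frac{\gamma^2}{2048D_j},\qquad q=\frac L\gamma,\qquad \rho_j=\frac{8L^2}{N^2\sigma^2}.$$
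If $\rho_1+\dots+\rho_j>\rho$, stop and return $\hat\theta$.

A pair $(x,\ell)$ *passes the test* if, with fresh noise,
$$\frac{F(\theta)-F(x)}\ell+\mathcal N(0,\sigma^2)\ge\frac\gamma4 .$$
The epoch proceeds as follows.

1. **Measure.** Let $v_0=\nabla F(\theta)+\mathcal N(0,\sigma^2I)$. If $\|v_0\|\le\gamma$, set $\hat\theta=\theta$, halve $\gamma$, double $r$ and end the epoch.

2. **Try a straight step.** Let $x=\theta-rv_0/\|v_0\|$. If $(x,r)$ passes the test, set $\theta=x$, double $r$ and end the epoch.

3. **Try a curved path.** Starting from $x_0=\theta$, iterate
$$x_{s+1}=x_s-\frac rq\frac{v_s}{\|v_s\|},$$
$$v_{s+1}=v_s+\frac1N\sum_n\operatorname{clip}_{L/q}\big(\nabla f_n(x_{s+1})-\nabla f_n(x_s)\big)+\mathcal N\Big(0,\frac{\sigma^2}qI\Big).$$
Stop at the first $s$ with $s=q$ or $\|v_s\|\le3\gamma/4$. If $(x_s,sr/q)$ passes the test, set $\theta=x_s$. If it passes and $s=q$, double $r$. In every other case, halve $r$.

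Since $\gamma$ changes only by halving, $q$ is an integer. As in Fay et al., the budget affects only the stopping time.

### 3.3 Privacy cost

**Proposition 1** (Privacy). *Algorithm 1 is $\rho$-zCDP over all datasets of differentiable $L$-Lipschitz losses. This remains true if every point at which it evaluates the losses is published.*

### 3.4 Convergence

For the analysis, let the algorithm run forever. The actual run is a prefix of this one. Call an epoch *recording* if it ends in step 1, *long* if it doubles $r$ in step 2 or 3, and *short* if it halves $r$. The epochs that share a value of $\gamma$ form a *level*.

**Lemma 1** (One epoch). *With probability at least $1-\beta$, the following hold in every epoch.*

(i) *If the epoch is recording, then $\|\nabla F(\theta)\|\le17\gamma/16$.*

(ii) *$F(\theta)$ does not increase. In a long epoch it decreases by at least $\gamma r/8$.*

(iii) *If the epoch is short and $r\le r_k(\gamma)$ for some $k\in[1,\infty]$, then the next epoch is recording.*

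Fix $k$ and put $r_\gamma=\max\{r_1(\gamma),r_k(\gamma)\}$. The next lemma shows that searching for the radius adds only logarithmically many epochs.

**Lemma 2** (One level). *On the event of Lemma 1, suppose level $\gamma$ starts with radius $r$ and with $F(\theta)-F^*=\Delta_\gamma$. Then the number of epochs in this level is at most*
$$\frac{32\Delta_\gamma}{\gamma r_\gamma}+2\Big|\log_2\frac r{r_\gamma}\Big|+3 .$$

To state the main result, define
$$D=d+\log\frac{6(1+\rho N^2)^2}\beta,\qquad \alpha=\frac1N\sqrt{\frac D\rho},$$
$$\Lambda=\log\Big(e+\rho N^2+\frac{M\Delta}{L^2}+\frac{Mr_0}L+\frac L{Mr_0}\Big).$$

**Proposition 2** (Privacy–utility convergence). *With probability at least $1-\beta$, the output of Algorithm 1 satisfies the following for all $k\in[1,\infty]$ simultaneously.*

(a) *For possibly non-convex $F$,*
$$\|\nabla F(\hat\theta)\|\le CL\left[\Big(\frac{M_k\Delta}{L^2}\,\alpha^2\Big)^{\frac k{3k+1}}+\alpha\sqrt\Lambda\right].$$

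(b) *If $F$ is $\mu$-PL, then*
$$F(\hat\theta)-F^*\le\frac{CL^2}\mu\left[\Lambda\alpha^2+\Big(\frac{M_k}\mu\,\alpha^2\Big)^{\frac{2k}{k+1}}\right].$$

We point out some consequences.

- For $k=2$, the leading term in (a) is $L^{3/7}(M_2\Delta)^{2/7}\alpha^{4/7}$. Logarithms enter it only through the additive correction to $d$.
- The cases $k=1$ and $k=\infty$ recover the leading terms of tuned gradient descent and of Arora et al. without any tuning.
- In (b), the excess risk is $O(\Lambda L^2\alpha^2/\mu)$ once $M_k/\mu\le\alpha^{-(1-1/k)}$ for some $k$. Up to logarithms, this is the optimal rate for strongly convex losses (Bassily et al., 2014).
- An epoch costs $\rho_j\ge q^2/N^2$ and evaluates the losses at $O(q)$ points. The whole run therefore makes $O(\rho N^2)$ passes over the data.

## 4 A Matching Lower Bound

A *first-order method* accesses the data by querying points. Each query returns the values and gradients of all $f_n$ at that point. We count the output as the last query. The method has a *$\rho$-private trajectory* if the list of queried points is $\rho$-zCDP over datasets of differentiable $1$-Lipschitz losses. Its computations are otherwise unrestricted.

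This class contains Algorithm 1, the algorithm of Fay et al., and full-batch noisy gradient methods with any clipping, momentum or variance reduction whose iterates are jointly $\rho$-zCDP.

**Proposition 3** (Lower bound). *Let $k\in[1,\infty]$, $\rho\le1$ and $0<\gamma\le c$. Consider a first-order method with a $\rho$-private trajectory and at most $Q$ queries. Suppose that*
$$d\ge C\gamma^{-1-1/k}\log(Q/\gamma)\qquad\text{and}\qquad \rho N^2\le c\,d\,\gamma^{-3-1/k}.$$
*Then there is a dataset with $L,M_k,\Delta\le1$ on which $\|\nabla F(\hat\theta)\|\ge\gamma$ with probability at least $1/2$.*

In this range the gradient norm must therefore be of order at least $(\sqrt{d/\rho}/N)^{2k/(3k+1)}$, matching Proposition 2(a). In particular, such methods cannot reach the exponent $2/3$ under mean-squared smoothness.

The hard instance places a sequence of secret vectors in a fraction of order $\gamma$ of the records. These records are numerous enough to affect the gradient, yet few enough to be sharply curved without violating the moment bound. Reaching a stationary point requires passing close to every secret.

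## 5 Discussion and Future Work

The exponent in Proposition 2(a) is new for $1<k<\infty$. At the two endpoints we remove the tuning but do not improve the known exponents. We also make no claim about general convex losses, whose optimal rate is known (Bassily et al., 2014). The constants in Algorithm 1 were chosen to keep the proofs short, and we have not tested it numerically.

Proposition 3 requires high dimension and a private trajectory. It does not cover algorithms that protect only their final output or that have unrestricted access to the losses. We leave the optimal rate for those algorithms open.

## 6 Related Work

**Private stationary points.** Step 3 uses the recursive estimator and normalized steps of SPIDER (Fang et al., 2018). Private variance reduction was developed by Tran & Cutkosky (2022), Arora et al. (2023), and Murata & Suzuki (2023), the last of whom also clip gradient differences. These analyses assume that every record is smooth. Trading clipping bias against noise under a moment condition is standard in private mean estimation (Barber & Duchi, 2014; Kamath et al., 2020).

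Lowy et al. (2024) obtain $\tilde O(d^{1/6}\alpha)$ for individually smooth losses with a near-minimizer in a known bounded set, using an exponential-time warm start. For PL functions they remove the condition number when $M_\infty/\mu\lesssim1/\alpha$. Proposition 2(b) extends this to every moment $k>1$.

**Adaptive hyperparameters.** Fay et al. (2023) derive the rule that the noise should be proportional to the gradient norm. Menart et al. (2024) use private estimates of that norm and obtain excess risk $\tilde O((M/\mu)L^2\alpha^2/\mu)$ under the PL condition. Private step-size tests appear in Lee & Kifer (2018) and Chen & Lee (2020). Our doubling and halving of $r$, and the counting in Lemma 2, follow the usual trust-region argument (Conn et al., 2000).

**Lower bounds.** Hiding a chain of coordinates in a random frame is due, in the non-convex setting, to Carmon et al. (2020). Concentrating the signal in a small fraction of the records follows Bassily et al. (2014). Arora et al. (2023) argue informally that $2/3$ is a barrier for private gradient oracles. Menart & Nikolov (2025) charge for the information needed about each of many hidden vectors, and use this to bound the running time of private convex optimization.

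## References

- Arora, Bassily, González, Guzmán, Menart, Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- Barber, Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv, 2014.
- Bassily, Smith, Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
- Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- Chen, Lee. Stochastic adaptive line search for differentially private optimization. arXiv:2008.07978, 2020.
- Conn, Gould, Toint. *Trust-Region Methods.* SIAM, 2000.
- Fang, Li, Lin, Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
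- Fay, Magnússon, Sjölund, Johansson. Adaptive hyperparameter selection for differentially private gradient descent. TMLR, 2023.
- Feldman, Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- Kamath, Singhal, Ullman. Private mean estimation of heavy-tailed distributions. COLT, 2020.
- Lee, Kifer. Concentrated differentially private gradient descent with adaptive per-iteration privacy budget. KDD, 2018.
- Lowy, Ullman, Wright. How to make the gradients small privately. ICML, 2024.
- Menart, Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- Menart, Ullah, Arora, Bassily, Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. ALT, 2024.
- Murata, Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
- Tran, Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
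- Wang, Ye, Xu. Differentially private empirical risk minimization revisited: Faster and more general. NeurIPS, 2017.
- Whitehouse, Ramdas, Rogers, Wu. Fully-adaptive composition in differential privacy. ICML, 2023.

## A Proofs

### A.1 Proposition 1

*Proof.* Regard every $v_s$ and every noisy test statistic as released. All points and parameters used by the algorithm are functions of earlier releases.

The measurement in step 1 has sensitivity $2L/N$. So does each of the at most two tests, because $\|x-\theta\|\le\ell$ for every tested pair. Each of these three releases costs $2L^2/(N\sigma)^2$.

An update in step 3 has sensitivity $2L/(qN)$ and noise variance $\sigma^2/q$. The at most $q$ updates together cost at most $2L^2/(N\sigma)^2$.

Epoch $j$ is therefore $\rho_j$-zCDP. The stopping rule and adaptive composition finish the proof. $\square$

### A.2 Lemma 1

*Proof.* **The good event.** Condition on the history before epoch $j$, and draw all $q+1$ of its noise vectors in advance. Let $S_0,\dots,S_q$ be their partial sums, so that $S_q\sim\mathcal N(0,2\sigma^2I)$. The process $\exp(\|S_s\|^2/(8\sigma^2))$ is a submartingale whose last term has mean $2^{d/2}$. Since $(\gamma/16)^2=8\sigma^2D_j$, Doob's inequality gives
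$$\Pr\Big[\max_s\|S_s\|>\gamma/16\Big]\le2^{d/2}e^{-D_j}\le\frac\beta{6j^2}.$$
Each test noise exceeds $\gamma/16$ in absolute value with probability at most $2e^{-4D_j}\le\beta/(6j^2)$. Summing over the three events and all $j$, the total failure probability is below $\beta$. Assume from now on that none of these events occurs.

**Part (i)** follows from $\|v_0-\nabla F(\theta)\|\le\gamma/16$.

**Part (ii).** The point $\theta$ moves only after a passed test, and then $F(\theta)-F(x)\ge(1/4-1/16)\gamma\ell\ge\gamma\ell/8$. In a long epoch, $\ell=r$.

**Part (iii).** A short epoch is not recording, so $\|v_0\|>\gamma$. If $r\le r_1(\gamma)$, the straight step satisfies
$$\frac{F(\theta)-F(x)}r\ge\|v_0\|-\frac\gamma{16}-\frac{Mr}2>\frac\gamma2 .$$
It passes the test, so the epoch cannot be short.

Now let $r\le r_k(\gamma)$ with $k>1$. For finite $k$ we have $\|u-\operatorname{clip}_b(u)\|\le\|u\|^k/b^{k-1}$. The clipping bias of one update is therefore at most
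$$\frac{(M_kr/q)^k}{(L/q)^{k-1}}=\frac Lq\Big(\frac{M_kr}L\Big)^k\le\frac\gamma{16q}.$$
For $k=\infty$ nothing is clipped. The unclipped differences telescope, so in both cases
$$\|v_s-\nabla F(x_s)\|\le\frac\gamma{16}+\|S_s\|\le\frac\gamma8 .$$

A step is taken only when $\|v_s\|>3\gamma/4$. Also $Mr/q\le M_kr\gamma/L\le\gamma/16$. Hence
$$F(x_s)-F(x_{s+1})\ge\frac rq\Big(\frac{3\gamma}4-\frac\gamma8-\frac\gamma{32}\Big)\ge\frac rq\cdot\frac\gamma2 .$$
Summing over the steps shows that the curved path passes the test.

As the epoch is short, the path must have stopped with $\|v_s\|\le3\gamma/4$. The new point then has gradient norm at most $7\gamma/8$. The next measurement has norm at most $15\gamma/16$, so the next epoch is recording. $\square$

### A.3 Lemma 2

*Proof.* Call an epoch of the level *ordinary* if neither it nor its successor is recording. The ordinary epochs form an initial segment of the level, and at most two epochs follow them.

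By Lemma 1(iii), an ordinary epoch with radius at most $r_\gamma$ is long. During the initial segment, therefore, the radius never falls below $\min\{r,r_\gamma/2\}$, and once it exceeds $r_\gamma/2$ it stays above that value.

Write $\log_2^+=\max\{\log_2,0\}$. At most $\log_2^+(r_\gamma/r)$ ordinary long epochs have radius at most $r_\gamma/2$. Each of the others decreases $F$ by at least $\gamma r_\gamma/16$, so there are at most $16\Delta_\gamma/(\gamma r_\gamma)$ of them.

By the lower bound on the radius, the short ordinary epochs outnumber the long ones by at most $1+\log_2^+(r/r_\gamma)$. Adding these counts proves the lemma. $\square$

### A.4 Proposition 2

*Proof.* Work on the event of Lemma 1, which does not depend on $k$. Fix $k$ with $M_k<\infty$. The radius $r_\gamma$ is nondecreasing in $\gamma$, and
$$\frac\gamma{16M}\le r_\gamma\le\frac L{16M}. \tag{2}$$

**The radius at the start of a level.** Let $r$ be the radius at the start of level $\gamma$. We claim that
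$$\min\{r_0,r_\gamma/2\}\le r\le\frac L\gamma\max\Big\{r_0,\frac{16\Delta}\gamma\Big\}. \tag{3}$$
For the lower bound, Lemma 1(iii) shows that any earlier halving from a radius at most $r_\gamma$ was immediately undone by a recording epoch. For the upper bound, Lemma 1(ii) shows that every earlier long epoch started with radius at most $8\Delta/\gamma$. The only other doublings come from the $\log_2(L/\gamma)$ earlier recording epochs.

If $\gamma/L\ge\alpha$, then $L/\gamma\le\sqrt\rho N$, and (2) and (3) give $|\log_2(r/r_\gamma)|\le C\Lambda$. By Lemma 2 and (1), the number of epochs in such a level satisfies
$$n_\gamma\le C\left[\Lambda+\frac{M_k\Delta_\gamma}{L^2}\Big(\frac L\gamma\Big)^{1+1/k}\right]. \tag{4}$$

**When the budget suffices.** Let $\alpha\le\tau<1$, and suppose that
$$2^{14}\alpha^2\sum_{\gamma\ge\tau L}n_\gamma\Big(\frac L\gamma\Big)^2\le1, \tag{5}$$
where the sum runs over levels. These levels then contain at most $\alpha^{-2}\le\rho N^2$ epochs, so $D_j\le D$ in all of them. Each such epoch costs $\rho_j\le2^{14}\rho\alpha^2(L/\gamma)^2$. By (5), the actual run completes all these levels.

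The last of them has $\gamma<2\tau L$, and any later recording epoch has smaller $\gamma$. Lemma 1(i) gives
$$\|\nabla F(\hat\theta)\|\le3\tau L. \tag{6}$$
For $\tau\ge1$, inequality (6) holds because $F$ is $L$-Lipschitz.

**Part (a).** Use $\Delta_\gamma\le\Delta$ in (4) and sum the geometric series. The left side of (5) is at most
$$C\alpha^2\Big[\Lambda\tau^{-2}+\frac{M_k\Delta}{L^2}\tau^{-3-1/k}\Big].$$
This is at most $1$ when $\tau$ is a sufficiently large constant times $\alpha\sqrt\Lambda+(M_k\Delta\alpha^2/L^2)^{k/(3k+1)}$. Now apply (6).

**Part (b).** At the start of level $\gamma$ we have $\|\nabla F(\theta)\|\le3\gamma$. For the first level this is the Lipschitz bound, and for later levels it is Lemma 1(i) applied at level $2\gamma$. The PL condition gives $\Delta_\gamma\le9\gamma^2/(2\mu)$. The left side of (5) is then at most
$$C\alpha^2\Big[\Lambda\tau^{-2}+\frac{M_k}\mu\tau^{-1-1/k}\Big].$$
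Take $\tau$ to be a sufficiently large constant times $\alpha\sqrt\Lambda+(M_k\alpha^2/\mu)^{k/(k+1)}$. Apply (6), and then the PL condition at $\hat\theta$. $\square$

### A.5 Proposition 3

*Proof.* Translate so that $\theta_0=0$. We first construct an unscaled function with $K\le d/6$ stages.

**Step 1: The construction.** Fix smooth scalar functions with bounded first and second derivatives, as follows.

- $\vartheta$ equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$.
- $B$ is bounded and nondecreasing, vanishes on $(-\infty,1/2]$, and has $B'=1$ on $[1,2]$.
- $P$ is bounded, nonnegative and nondecreasing, and has $P'=1$ on $[-1,1]$.
- $\Gamma$ is nonincreasing, equals $1$ on $(-\infty,1/16]$, and vanishes on $[1/4,\infty)$.
- $\omega$ is nondecreasing, vanishes on $(-\infty,1]$, and has $\omega'=1$ on $[2,\infty)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$, and vanishes on $[4,\infty)$.

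For $R\ge1$, let $p_R(x)=\chi(\|x\|^2/R^2)\,x$. This map is the identity on the ball of radius $R$, and its values have norm at most $2R$. Its first and second derivatives are bounded by $C$ and $C/R$.

Split the variable as $(y,z)$, with both blocks of dimension at least $d/3$. Draw independent uniform unit vectors $c_1,\dots,c_K$ in the first block. Independently, draw a uniform orthonormal frame $u_1,\dots,u_K$ in the second. Put $\bar y=p_2(y)$ and $\xi_j=\langle u_j,p_R(z)\rangle$, and define
$$w_j=\cos^2\vartheta(\xi_j)\prod_{i<j}\sin^2\vartheta(\xi_i),\qquad \phi_j=\tfrac12\|\bar y-c_j\|^2-\Gamma(\|\bar y-c_j\|^2)P(\xi_j),$$
$$h=\sum_jw_j\phi_j,\qquad G=A\,\omega(\|y\|)-A\sum_jB(\xi_j)+\tfrac1{10}\mathrm{Hub}_R(z),\qquad H=G+h .$$
Here $\mathrm{Hub}_R$ is the Huber function: it vanishes at $0$, and its gradient is the projection of $z$ onto the ball of radius $R$. We choose $A$ and $R$ in the next step.

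**Step 2: Regularity.** We claim that $h$ and its first two derivatives are bounded by a universal constant $C_0$.

Consider the unit vector $a(\xi)=\bigotimes_{i=1}^K(\cos\vartheta(\xi_i),\sin\vartheta(\xi_i))$. There are mutually orthogonal coordinate projections $\Pi_j$ with $w_j=\|\Pi_ja\|^2$. Let $a_i$ be $a$ with its $i$-th factor rotated by a right angle, and define $a_{il}$ likewise for two factors. The vectors $a$, $a_i$ and $a_{il}$ for $i<l$ are orthonormal. Along a unit direction $e$ in $\xi$-space,
$$a'=\sum_ie_i\vartheta_i'a_i,$$
$$a''=\sum_ie_i^2\vartheta_i''a_i-\sum_ie_i^2(\vartheta_i')^2a+2\sum_{i<l}e_ie_l\vartheta_i'\vartheta_l'a_{il},$$
where $\vartheta_i'=\vartheta'(\xi_i)$ and $\vartheta_i''=\vartheta''(\xi_i)$. Thus $\|a'\|,\|a''\|\le C$. By Cauchy–Schwarz, $\sum_j(|w_j|+|w_j'|+|w_j''|)\le C$.

Each $\phi_j$ is bounded, with bounded first and second derivatives in $(\bar y,\xi)$, because $\|\bar y\|\le4$. The product and chain rules prove the claim.

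Set $A=C_0+2$. The $z$-gradient of $h-A\sum_jB(\xi_j)$ has norm at most $C_1\sqrt K$, with $C_1$ independent of $R$. Set $R=10(C_1\sqrt K+1)$. Then $G$ is $C\sqrt K$-Lipschitz, $\nabla G$ is $C$-Lipschitz, and $H(0)-\inf H\le CK$.

**Step 3: If $\|\nabla H\|<1/10$, then $\xi_j>2$ for every $j$.** The choice of $A$ forces $\|y\|<2$, and the choice of $R$ forces $\|z\|<R$. Both maps $p_2$ and $p_R$ are therefore locally the identity, and
$$\langle u_i,\nabla_zH\rangle=\frac{\xi_i}{10}-AB'(\xi_i)+\frac{\partial h}{\partial\xi_i}. \tag{7}$$
If $\xi_i\in[1,2]$, the right side is less than $-1$. So no $\xi_i$ lies in $[1,2]$.

Suppose that some $\xi_j<1$, and take the first such $j$. Then $h=\phi_j$ near the point, and
$$\nabla_yH=\lambda(y-c_j)+A\,\omega'(\|y\|)\frac y{\|y\|},\qquad \lambda=1-2\Gamma'(\|y-c_j\|^2)P(\xi_j)\ge1 .$$
The second term is present only when $\|y\|>1$, and then it has nonnegative inner product with $y-c_j$. Hence $\|y-c_j\|<1/10$, so the factor $\Gamma$ equals $1$.

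For $i=j$, the right side of (7) is now at most $\xi_j/10-P'(\xi_j)$. This is at most $-1/10$ both for $\xi_j\le-1$ and for $|\xi_j|\le1$, which is a contradiction.

**Step 4: The dataset.** Put
$$m=\lceil C_2\gamma N\rceil,\qquad r=C_3\gamma^{1/k},\qquad K=\lfloor c_0\gamma^{-1-1/k}\rfloor,$$
and define
$$f_n(\theta)=10\gamma r\Big[G+\frac Nm\mathbf 1\{n\le m\}\,h\Big](\theta/r).$$
For small $\gamma$ we have $m\le N$ and $K\ge1$. The hypothesis on $d$ gives $K\le d/6$. The average loss is $F(\theta)=10\gamma rH(\theta/r)$.

Take $C_2\ge1$, so that $N/m\le1/\gamma$. Step 2 and Minkowski's inequality give
$$L\le C\gamma\sqrt K+\frac{10C_0}{C_2}\le C\sqrt{c_0}+\frac{10C_0}{C_2},$$
$$M_k\le\frac{C\gamma}r\Big(1+\Big(\frac Nm\Big)^{1-1/k}\Big)\le\frac{2C}{C_3},\qquad \Delta\le C\gamma rK\le CC_3c_0 .$$
Choosing $C_2$ and $C_3$ large, and then $c_0$ small, makes all three at most $1$. Below, we describe each query $\theta$ by its rescaled coordinates $(y,z)=\theta/r$.

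**Step 5: A successful method visits every $c_j$.** Let $E$ be the event that, for every $j$, some query has $\|\bar y-c_j\|<1/2$.

Fix $j$. Run the method with the same random seed on the dataset in which $u_j$ is replaced by $0$, and call this the *blind run*. Conditional on the seed and on all the other vectors, its queries are fixed, while $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d/6$.

A uniform unit vector $u\in\mathbb R^n$ and a fixed unit vector $v$ satisfy $\Pr[\langle u,v\rangle\ge t]\le e^{-nt^2/2}$. So, except with probability $2Q\exp(-d/(192R^2))$, every query of the blind run has $|\langle u_j,p_R(z)\rangle|<1/2$.

At a point where $|\xi_j|<1/2$ and $\|\bar y-c_j\|\ge1/2$, the two datasets have identical values and gradients. Indeed, $B(\xi_j)$ and $\vartheta(\xi_j)$ vanish near such a point, and $\Gamma$ and $\Gamma'$ vanish in $\phi_j$. Outside the exceptional event, induction over the queries therefore gives the following: if the true run never has $\|\bar y-c_j\|<1/2$, it coincides with the blind run. Its output then has $\xi_j<1/2$, and Step 3 gives $\|\nabla F(\hat\theta)\|\ge\gamma$.

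Since $R^2\le CK$, a union bound over $j$ and the hypothesis on $d$ yield
$$\Pr\big[\|\nabla F(\hat\theta)\|<\gamma\big]\le\Pr[E]+\frac14 . \tag{8}$$

**Step 6: Privacy makes $E$ unlikely.** Let $\Pr_0$ be the joint law of the hidden vectors and the trajectory when the term $h$ is deleted from the dataset. The resulting losses are still $1$-Lipschitz, and the trajectory is independent of $c_1,\dots,c_K$.

The inequality $\|\bar y-c_j\|<1/2$ implies $\langle c_j,\bar y/\|\bar y\|\rangle>\sqrt3/2$. For a fixed query, this has probability at most $e^{-d/8}$. Since the $c_j$ are independent,
$$\Pr\nolimits_0[E]\le\big(Qe^{-d/8}\big)^K\le e^{-Kd/16}.$$

Deleting $h$ changes only $m$ records, so $\mathrm{KL}(\Pr\,\|\,\Pr_0)\le\rho m^2$. Applying the data-processing inequality to the indicator of $E$ gives
$$\Pr[E]\le\frac{16(\rho m^2+\log2)}{Kd}.$$
By the hypotheses, $\rho m^2\le2+2C_2^2c\,d\,\gamma^{-1-1/k}$, while $K\ge c_0\gamma^{-1-1/k}/2$. Taking $c$ small and $C$ large in the statement gives $\Pr[E]\le1/4$.

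By (8), the method fails with probability at least $1/2$ on the random dataset. It therefore does so on some fixed realization of it. $\square$
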